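\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Recst}{\mathsf{Recst}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Hide}{\mathsf{Hide}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\Inn}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Binary Secret Sharing with Polylogarithmic Gap and Loss\\ at Linear Reconstruction Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

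\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ players hold one bit each, that any $t$ of them learn almost nothing about an $\ell$-bit secret, and that any $r$ of them recover it with high probability. Then $\ell\le r-t$. For $t=\tau N$ and $r=\rho N$ with constants $\tau<\rho$, Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang gave explicit schemes with negligible errors. Their secret length is $r-t-o(N)$ against non-adaptive adversaries and $\Omega(r-t)$ against adaptive ones.

We study the additive loss $r-t-\ell$. For every $r=\Omega(N)$, every $t<r$ and every $\log N\le\lambda\le N$, we construct a polynomial-time scheme with privacy and reconstruction errors $2^{-\lambda}$ and secret length
\[
\ell=r-t-O\big(\lambda\log(2N/\lambda)\big),
\]
whenever this is positive. Privacy holds against adaptive adversaries, even if each of their $t$ queries is an arbitrary parity of the shares. As in the earlier work, reconstruction is guaranteed for each fixed set of $r$ players. Thus, for $r=\Omega(N)$, negligible errors are compatible with a loss, and a threshold gap $r-t$, of $O(\log^2N\log\log N)$. We also show that a loss of $\Omega(\lambda)$ is necessary when $N-r=\Omega(N)$ and $\ell\ge4$. So when $r/N$ is bounded away from $0$ and $1$, our loss is optimal up to the logarithmic factor.
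\end{abstract}

\section{Introduction}

A secret sharing scheme \cite{Blakley,Shamir} splits an $\ell$-bit secret into $N$ shares, one for each player. In a \emph{ramp} scheme with thresholds $t<r$, coalitions of at most $t$ players learn nothing and coalitions of at least $r$ players recover the secret. We consider shares that are single bits. In this case $\ell\le r-t$, and we call
\begin{equation}\label{eq:loss}
\Lambda:=r-t-\ell
\end{equation}
the \emph{loss} of the scheme. The loss measures the distance from the information-theoretic limit on the secret length. It also determines how small the \emph{gap} $r-t$ can be for a short secret, and so how close the scheme is to an exact threshold.

Over a large alphabet, Reed--Solomon codes meet the corresponding limit exactly, for any gap. Binary shares behave very differently. If privacy and reconstruction are perfect and $0<t<r<N$, the gap is at least $N/3$ \cite{CCX13,BGK16}.

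Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang \cite{LCGSW} showed that this obstacle disappears when negligible errors are allowed. For constants $0\le\tau<\rho\le1$ and thresholds $(\tau N,\rho N)$, they gave explicit schemes with loss $o(N)$ against a non-adaptive adversary. Against an adaptive adversary, who picks each share after seeing the previous ones, their secret length is $\Omega((\rho-\tau)N)$ and the loss remains linear in $N$.

This leads to the question studied here: \emph{How small can the loss and the gap of an explicit binary scheme be, as functions of $N$ and the error?} For errors at most $1/N$, and $r/N$ bounded away from $0$ and $1$, we determine the smallest loss up to a logarithmic factor. The answer is the same for adaptive and non-adaptive adversaries.

\subsection{Related work}

The closest work is \cite{LCGSW}. Following the invertible extractor paradigm of \cite{CDS12}, it maps the secret to a random pre-image under an extractor and then applies a stochastic erasure code adapted from Guruswami and Smith \cite{GS16}. Both steps contribute to the loss.

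The erasure code of \cite{LCGSW} loses $\xi N$ bits and has error bound $\exp(-\Omega(\xi^2N/\log^2N))$. Even if $\xi$ is allowed to shrink with $N$, this bound reaches $2^{-\lambda}$ only when the loss is of order $\sqrt{\lambda N}\log N$. Small ensembles of linear erasure codes with rate close to capacity are constructed in \cite{Che09,CCS25}. There the decoder is told which member of the ensemble was used.

For adaptive privacy, the extractor in \cite{LCGSW} must be an invertible affine extractor for entropy at most $r-t$, with negligible error. The same authors later improved their adaptive rate by combining a seedless and a seeded extractor, and extended the model to affine leakage \cite{LCGSW2}. That construction does not reach rate $\rho-\tau$. Doron and Goodman \cite{DG26} recently constructed affine extractors with negligible error for entropy $n^{4/5+\eta}$, for every constant $\eta>0$. This is still far above the gaps considered here.

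Binary shares have also been studied with other aims. The works \cite{BIVW16,CIL17} ask for sharing and reconstruction in $\mathrm{AC}^0$. Applebaum and Kachlon \cite{AK24} consider a stochastic model, in which the coalition is random rather than worst-case.

\subsection{Our contributions}

We use the model of \cite{LCGSW}. Privacy is measured in statistical distance for the worst pair of secrets. Reconstruction must succeed with high probability for every secret and every fixed set of $r$ players. There is no public or shared randomness.

\begin{theorem}[summary of Lemma~\ref{lem:lower} and Corollary~\ref{cor:main}]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $N\ge16$, $0\le t<r\le N$ and $\log N\le\lambda\le N$ be integers. For every positive integer
\[
\ell\le r-t-(2N/r)^{C}\cdot\lambda\log(2N/\lambda),
\]
there is an explicit binary secret sharing scheme for $\ell$-bit secrets with thresholds $(t,r)$ and with privacy and reconstruction errors at most $2^{-\lambda}$. Privacy holds against adversaries that adaptively query $t$ parities of the shares, and in particular against those that adaptively read $t$ shares.

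Conversely, every binary scheme with these errors and $\ell\ge4$, even one with only non-adaptive privacy, has loss at least $\min\{\lambda/3,(N-r)/8\}-6$.
\end{theorem}

The factor $(2N/r)^C$ is a constant when $r=\Omega(N)$, which covers all thresholds in the main theorem of \cite{LCGSW}. In that range, Theorem~\ref{thm:main} has the following consequences.
\begin{itemize}
\item \emph{Secret length.} With negligible errors, the loss is $O(\log^2N\log\log N)$. This replaces the non-adaptive loss $o(N)$ and the linear adaptive loss of \cite{LCGSW}.
\item \emph{Gap.} The gap need not be a constant fraction of $N$. For example, a bit can be hidden from $N/2$ adaptively chosen players and recovered by any fixed set of $N/2+O(\log^2N\log\log N)$ players, with negligible errors.
\item \emph{Error.} At every fixed rate below $\rho-\tau$, both errors can be $2^{-\Omega(N)}$.
\end{itemize}
The construction becomes weaker as $r/N$ decreases, and gives nothing when $r$ is a sufficiently small power of $N$.

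\subsection{Our approach and techniques}

We keep the two layers of \cite{LCGSW}: an encoding that hides the secret from linear queries, followed by an erasure code that is affine once its coins are fixed. We build both layers anew, with loss $O(\lambda\log(2N/\lambda))$ each when $r=\Omega(N)$.

Both layers need to choose, from a short seed, a subspace of $\FF_2^n$ that is nearly a complement of an unknown subspace $W$. We start from the familiar map that evaluates a polynomial at the points $z,\alpha z,\alpha^2z,\ldots$ \cite{FS12,GK16}. Our polynomials have binary coefficients, while $z$ lies in a large extension field. Adding Frobenius conjugates as rows of the folded Wronskian of \cite{GK16} shows that about $\frac43\dim W$ output bits suffice for injectivity on $W$. Determinants of Moore type are also used, for different maps, in \cite{CDG26}; see \cite{GRSZ26} for other rank condensers over small fields. We then apply the map repeatedly, to a subspace or to its dual. Each round shrinks the unresolved part of the space by a constant factor, much as repeated extraction does in \cite{WZ99}.

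Given such a seed, the secret can be encoded as a random element of a coset. The difficulty, noted in \cite{LCGSW}, is that an adaptive adversary may read the seed first. A known remedy is to derive the seed from the whole string with a deterministic extractor \cite{GRS06,Sha08,LCGSW2}. For our gaps this would require a low-error affine extractor for polylogarithmic entropy.

We avoid deterministic extractors. Instead we mask the seed with a quadratic function of the string condensed at a second random point $z$. After condensing, the entropy rate exceeds $1/2$, where inner products are well known to extract from affine sources (see the account in \cite{DG26}). The point $z$ is itself hidden, and the main observation is that \emph{the decoder can solve for it}. The mask is a low-degree polynomial in $z$, and we arrange that two of its coordinates have coprime degrees. By B\'ezout's theorem, they almost always determine $z$.

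To prove privacy, we show that every affine subspace of codimension at most $t$ receives at least a $1-\eps$ fraction of its uniform probability. This is a statement about one fixed subspace, so the seeds are independent of it. It gives adaptive privacy by summing over the adversary's possible views. The same one-sided principle underlies the ``probably uniform'' generators of Hoza and Lv \cite{HL25}.

The erasure code follows the architecture of \cite{GS16}. A short control string is written into randomly placed blocks, protected by a list-decodable code and an algebraic manipulation detection code \cite{CDFPW08}, and the other blocks are masked. The main change is in the payload. The code in \cite{LCGSW} permutes a code designed for independent erasures, whose number fluctuates on the scale $\sqrt N$. We use an approximate complement as the payload code, and so avoid paying for these fluctuations.

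\subsection{Organization of the paper}

Section~\ref{sec:pre} fixes notation and lists the standard tools. Section~\ref{sec:model} defines the model and proves the lower bound on the loss. Section~\ref{sec:comp} constructs approximate complements, and Section~\ref{sec:erasure} constructs the erasure code. Section~\ref{sec:sss} constructs the hiding layer and assembles the scheme. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and definitions}\label{sec:pre}

Logarithms are to base $2$. We write $[N]=\{1,\ldots,N\}$, and $x_R$ for the restriction of a vector $x$ to the positions in $R$. An algorithm that is given $x_R$ is also given $R$. The statistical distance of two random variables is
\[
\mathsf{SD}(\mathsf X;\mathsf Y)=1-\sum_x\min\{\Pr[\mathsf X=x],\Pr[\mathsf Y=x]\}.
\]
Subspaces and dimensions are over $\FF_2$. A construction is \emph{explicit} if its algorithms run in time $\mathrm{poly}(N)$ with no advice beyond the numerical parameters.

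In all constructions, $N\ge16$ and $\lambda$ is an integer with $\log N\le\lambda\le N$. We set
\begin{equation}\label{eq:params}
b=20\lambda,\qquad h=15\lambda,\qquad q=2^b,\qquad u=\lceil\log(2N/\lambda)\rceil,\qquad L=2u.
\end{equation}
Then $\lambda\ge4$, $1\le u\le\lambda$ and $L+1\le2^\lambda$.

The field $\FF_{2^a}$ can be constructed deterministically in time $\mathrm{poly}(a)$ \cite{Shoup}. We fix $\alpha\in\FF_q^*$ of multiplicative order at least $N$. Fewer than $N^2$ elements have smaller order, so $\alpha$ is found by testing $N^2$ nonzero elements.

We use two classical facts. \emph{B\'ezout's theorem} says that coprime bivariate polynomials of total degrees $d_1,d_2$ have at most $d_1d_2$ common zeros. \emph{Hoeffding's inequality} says that a sum of $M$ independent indicator variables exceeds its mean by $\eta M$ with probability at most $e^{-2\eta^2M}$, and that the same bound holds for falling short by $\eta M$.

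The next notion is from \cite{LCGSW}.

\begin{definition}\label{def:code}
A \emph{stochastic affine code} consists of a randomized encoder $\Enc\colon\FF_2^n\to\FF_2^N$, which is an affine map for every fixing of its coins, and a deterministic decoder $\Dec$. It is \emph{$(r,\delta)$-decodable} if $\Pr[\Dec(\Enc(x)_R)\ne x]\le\delta$ for every $x$ and every $R\subseteq[N]$ with $|R|\ge r$.
\end{definition}

We need two standard codes of low rate. They will carry only control information.

\begin{lemma}[\cite{NN93}]\label{lem:inner}
For every $k\ge1$ and $0<\eta<1/2$, one can construct in time $\mathrm{poly}(k/\eta)$ a linear map $\Inn\colon\FF_2^k\to\FF_2^B$, with $B\le k\cdot(1/\eta)^{O(1)}$, that sends every nonzero vector to a word of weight at least $(1/2-\eta)B$.
\end{lemma}

\begin{lemma}[following \cite{ABNNR,GI05}]\label{lem:outer}
For every $0<\eta<1/2$ there is $a_0\le(1/\eta)^{O(1)}$ such that, for every $M$, there is a code $\Out\colon\zo^M\to(\zo^{a_0})^M$ with the following property. Suppose each symbol of a codeword is received correctly, received incorrectly, or erased. If the correct symbols outnumber the incorrect ones by at least $\eta M$, the decoder recovers the message. Encoding and decoding take time $\mathrm{poly}(M/\eta)$.
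\end{lemma}

The short proof of Lemma~\ref{lem:outer} is recalled in Appendix~\ref{app:outer}.

\section{Binary secret sharing schemes}\label{sec:model}

We consider three kinds of computationally unbounded adversaries with budget $t$. A \emph{non-adaptive} adversary reads a fixed set of at most $t$ shares. An \emph{adaptive} adversary reads at most $t$ shares, choosing each after seeing the previous ones. A \emph{parity} adversary makes at most $t$ adaptive queries, each of which returns the sum modulo $2$ of any subset of the $N$ shares. Each kind includes the preceding one. The \emph{view} of an adversary consists of its coins, queries and answers.

\begin{definition}\label{def:sss}
A binary $(\eps,\delta)$-SSS with thresholds $(t,r)$ consists of a randomized map $\Share\colon\zo^\ell\to\zo^N$ and a deterministic map $\Recst$ with the following properties.
\begin{itemize}
\item \emph{Reconstruction.} For every secret $s$ and every $R\subseteq[N]$ with $|R|\ge r$,
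\[
\Pr[\Recst(\Share(s)_R)\ne s]\le\delta.
\]
\item \emph{Privacy.} For all secrets $s_0,s_1$ and every adversary of the specified kind with budget $t$, the views on $\Share(s_0)$ and $\Share(s_1)$ are at statistical distance at most $\eps$.
\end{itemize}
\end{definition}

For the first two kinds of adversaries this is the definition of \cite{LCGSW}, where the asymptotic rate bound $\rho-\tau$ is derived from the capacity of the wiretap channel. We need a bound at finite length. Its proof is an agreement argument in the spirit of the Plotkin bound and of the Kilian--Nisan bound (see \cite{CCX13}).

\begin{lemma}\label{lem:lower}
Let $\ell\ge4$ and $\eps,\delta\le1/16$. Every binary $(\eps,\delta)$-SSS with thresholds $(t,r)$ and non-adaptive privacy has $\Lambda\ge0$ and
\[
\Lambda+4\ \ge\ \min\left\{\frac13\log\frac1{10\delta},\ \frac{N-r}8\right\}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf S$ be a uniform secret and $\mathsf X=\Share(\mathsf S)$. For $t\le j\le N$, any rule for guessing $\mathsf S$ from $\mathsf X_{[j]}$ succeeds with probability at most
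\begin{equation}\label{eq:guess}
2^{j-t-\ell}+\eps.
\end{equation}
To see this, assume the rule is deterministic. Applying it to all extensions of $\mathsf X_{[t]}$ gives a list of at most $2^{j-t}$ secrets, which contains $\mathsf S$ whenever the guess is right. Now replace $\mathsf X_{[t]}$ by the first $t$ shares of an independent sharing of a fixed secret. The probability that the list contains $\mathsf S$ changes by at most $\eps$, and it is then at most $2^{j-t-\ell}$.

Taking $j=r$ gives $2^\Lambda\ge1-\delta-\eps\ge7/8$, so the integer $\Lambda$ is nonnegative.

Put $T=[t+\ell-4]$, $g=r-|T|=\Lambda+4$ and $N'=N-|T|$. We may assume $g\le(N-r)/8$, so that $g\le N'/8$. Let $(\mathsf S',\mathsf X')$ be a second copy of $(\mathsf S,\mathsf X)$ that has the same value on $T$ and is conditionally independent given that value. Then $\mathsf S'$ is a guess of $\mathsf S$ from $\mathsf X_T$, and \eqref{eq:guess} gives $\Pr[\mathsf S=\mathsf S']\le1/8$.

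Two independent, identically distributed bits agree with probability at least $1/2$. So $\mathsf X$ and $\mathsf X'$ agree in expectation on at least $N'/2$ positions outside $T$. It follows that they agree on at least $N'/4$ such positions with probability at least $1/3$. With probability at least $1/3-1/8>1/5$, this happens and also $\mathsf S\ne\mathsf S'$.

In that event, $g$ distinct random positions outside $T$ are all agreements with probability at least $((N'/4-g)/N')^g\ge8^{-g}$. By averaging, some fixed set $R\supseteq T$ of size $r$ satisfies
\[
\Pr[\mathsf S\ne\mathsf S'\text{ and }\mathsf X_R=\mathsf X'_R]\ge8^{-g}/5.
\]
Whenever this event occurs, reconstruction from $R$ fails for one of the two copies. Hence $2\delta\ge8^{-g}/5$, which is the claimed bound.
\end{proof}

For $\eps=\delta=2^{-\lambda}$ with $\lambda\ge4$, this gives the converse in Theorem~\ref{thm:main}, since $\frac13\log10<2$.

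\section{Approximate complements from a short seed}\label{sec:comp}

A complement of a $k$-dimensional subspace $W\subseteq\FF_2^n$ has dimension $n-k$, meets $W$ trivially, and spans $\FF_2^n$ together with $W$. The following theorem achieves each of the last two properties without knowing $W$, at a cost of $O(\lambda)$ dimensions.

\begin{theorem}\label{thm:comp}
Let $0\le k\le n\le N$. From a seed $\sigma\in\FF_q^L$ one can compute, in deterministic time $\mathrm{poly}(N)$, subspaces $K_\sigma\subseteq U_\sigma\subseteq\FF_2^n$ with
\[
\dim K_\sigma\ge n-k-4b,\qquad \dim U_\sigma\le n-k+4b,
\]
such that for every subspace $W\subseteq\FF_2^n$ of dimension $k$ and a uniform seed,
\[
\Pr_\sigma\big[K_\sigma\cap W=\{0\}\text{ and }U_\sigma+W=\FF_2^n\big]\ge1-L\,2^{-3\lambda}.
\]
\end{theorem}

The theorem follows by iterating one lemma, which we prove first. For $x=(x_0,\ldots,x_{n-1})\in\FF_2^n$, let $f_x(Z)=\sum_ix_iZ^i$. For $z\in\FF_q$ and $m\ge1$, define the $\FF_2$-linear map
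\begin{equation}\label{eq:con}
\Con^m_z(x)=\big(f_x(z),f_x(\alpha z),\ldots,f_x(\alpha^{m-1}z)\big)\in\FF_q^m.
\end{equation}
Its output has $bm$ bits. Recall that $h=\frac34b$.

\begin{lemma}\label{lem:con}
Let $n\le N$, and let $W\subseteq\FF_2^n$ be a subspace of dimension at most $hm$. Then $\Con_z^m$ is injective on $W$ for all but a $2^{-3\lambda}$ fraction of $z\in\FF_q$.
\end{lemma}

\begin{proof}
Let $k=\dim W$, which we may assume is positive. View $W$ as a space of binary polynomials, and choose a basis $f_0,\ldots,f_{k-1}$ with degrees $d_0<\cdots<d_{k-1}<n$. Write each $e\in\{0,\ldots,k-1\}$ as $e=l_em+j_e$ with $0\le j_e<m$. Since $k\le hm$, we have $l_e<h$. Consider
\[
\Delta(Z)=\det\Big(f_i(\alpha^{j_e}Z)^{2^{l_e}}\Big)_{0\le e,i<k}\in\FF_q[Z].
\]

We show that $\Delta\ne0$. The entry in row $e$ and column $i$ has degree $2^{l_e}d_i$ and leading coefficient $(\alpha^{2^{l_e}d_i})^{j_e}$. So the term of the determinant given by a permutation $\pi$ has degree $\sum_e2^{l_e}d_{\pi(e)}$. If $l_e<l_{e'}$ and $\pi(e)>\pi(e')$, exchanging these two values strictly increases the degree. The largest degree is therefore attained exactly by the permutations that map each set $I_l=\{e:l_e=l\}$ to itself. The coefficient of $\Delta$ in that degree is
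\[
\prod_{l:\,I_l\ne\emptyset}\det\Big(\big(\alpha^{2^ld_i}\big)^j\Big)_{0\le j<|I_l|,\ i\in I_l}.
\]
Each factor is a Vandermonde determinant. Its nodes are distinct, because $\alpha$ has order at least $n$ and squaring is injective on $\FF_q$. Thus $\Delta\ne0$. Also $\deg\Delta\le N^22^h$.

Suppose $\Con_z^m$ sends a nonzero element $\sum_ia_if_i$ of $W$ to zero, where $a_i\in\FF_2$. Squaring is additive and fixes each $a_i$, so $\sum_ia_if_i(\alpha^{j_e}z)^{2^{l_e}}=0$ for every $e$. Hence $\Delta(z)=0$. The fraction of such $z$ is at most $N^22^{h-b}\le2^{-3\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We maintain subspaces $K\subseteq U$ with $\dim K\le n-k\le\dim U$, starting from $K=\{0\}$ and $U=\FF_2^n$. Write
\[
k_1=\dim U-(n-k),\qquad k_2=(n-k)-\dim K,\qquad w=k_1+k_2=\dim(U/K).
\]
There are $L$ rounds, and round $i$ uses the field element $\sigma_i$. If $w\le4b$, the round does nothing. Otherwise, identify $U/K$ with $\FF_2^w$ by a fixed deterministic rule, and put $m=\lceil w/(2h)\rceil$ and $w'=bm$. Then
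\begin{equation}\label{eq:shrink}
hm\ge w/2,\qquad \tfrac23w\le w'\le\tfrac23w+b<w.
\end{equation}
The kernel of $\Con^m_{\sigma_i}$ on $\FF_2^w$ has dimension at least $w-w'$. Choose deterministically a subspace $V$ of this kernel with dimension exactly $w-w'$.
\begin{itemize}
\item If $k_1\le k_2$, replace $K$ by the subspace $K'$ with $K'/K=V$.
\item If $k_1>k_2$, replace $U$ by the subspace $U'$ with $U'/K=V^\perp$.
\end{itemize}
In both cases the new quotient has dimension $w'$. Since $w'\ge\min\{k_1,k_2\}$, the inequalities $\dim K\le n-k\le\dim U$ are preserved.

By \eqref{eq:shrink}, $w'-3b\le\frac23(w-3b)$. As $(2/3)^Ln\le2^{-u}N\le b$, we have $w\le4b$ after $L$ rounds. The final pair is $(K_\sigma,U_\sigma)$, and it satisfies the dimension bounds for every seed.

Now fix $W$. Call a pair \emph{good} if $K\cap W=\{0\}$ and $U+W=\FF_2^n$. The initial pair is good. Suppose the pair is good before a round $i$ with $w>4b$. The image $\overline W$ of $W\cap U$ in $U/K$ then has dimension $k+\dim U-n=k_1$, and $\overline W^\perp$ has dimension $k_2$. Both are determined by $\sigma_1,\ldots,\sigma_{i-1}$.

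If $k_1\le k_2$, then $k_1\le hm$. By Lemma~\ref{lem:con}, $V\cap\overline W=\{0\}$ except with probability $2^{-3\lambda}$. In that case every element of $K'\cap W$ lies in $K$, and so is zero.

If $k_1>k_2$, then $k_2\le hm$. By Lemma~\ref{lem:con}, $V\cap\overline W^\perp=\{0\}$ except with probability $2^{-3\lambda}$. In that case $V^\perp+\overline W=\FF_2^w$. So $U'+W$ contains $U$, and therefore equals $\FF_2^n$.

In either case the new pair is good except with probability $2^{-3\lambda}$. A union bound over the rounds completes the proof.
\end{proof}

\section{Stochastic affine codes with small loss}\label{sec:erasure}

The subspace $K_\sigma$ is already a nearly optimal erasure code for a decoder that knows $\sigma$. In this section we convey $\sigma$ inside the codeword.

\begin{theorem}\label{thm:erasure}
There is an absolute constant $C_0$ such that the following holds. Let $1\le r\le N$, $\rho=r/N$ and
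\[
1\le n\le r-(2/\rho)^{C_0}\lambda u.
\]
Then there is an explicit $(r,2^{-\lambda-1})$-decodable stochastic affine code from $\FF_2^n$ to $\FF_2^N$.
\end{theorem}

\begin{proof}
\textbf{Parameters.} Let $\eta=\rho/8$. Take $a_0$ from Lemma~\ref{lem:outer} and put $a=4ua_0$. Take
\[
\Inn\colon(\FF_{2^a})^3\times\FF_2^{2u}\to\FF_2^B
\]
from Lemma~\ref{lem:inner} with the same $\eta$, so that $B\le(2/\rho)^{O(1)}u$. Let $M_0=\lceil(64/\rho)^2\rceil\lambda$. For a large enough absolute constant $C_0$, the hypothesis gives
\begin{equation}\label{eq:room}
n+2M_0B+4b\le r.
\end{equation}
In particular $2^u\ge N/\lambda\ge(64/\rho)^2$, and so
\begin{equation}\label{eq:small}
(4/\rho)\,2^{-u}\le\rho/64.
\end{equation}

Let $P$ be the largest power of two with $PBM_0\le N$, and let $M=\lfloor N/(PB)\rfloor$. Then $M_0\le M<2M_0$ and $P\le2^u$. Divide the first $MPB$ positions into $M$ \emph{segments}, each made of $P$ \emph{blocks} of $B$ positions. Fewer than $PB\le N/M_0\le\rho N/4$ positions are left over.

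Apply Theorem~\ref{thm:comp} in $\FF_2^N$ with $k=N-r+MB$. By \eqref{eq:room}, $k\le N$ and $\dim K_\sigma\ge r-MB-4b\ge n$. Let $G_\sigma\colon\FF_2^n\to K_\sigma$ be an injective linear map, computed deterministically from $\sigma$.

\medskip\noindent\textbf{Encoding.} Choose uniformly and independently a seed $\sigma\in\FF_q^L$ and, for each segment $i\in[M]$, an index $j_i\in[P]$, a string $\mu_i\in\FF_2^{2u}$ and an element $\nu_i\in\FF_{2^a}$. The \emph{control string} is
\[
\omega=(\sigma,j_1,\mu_1,\ldots,j_M,\mu_M).
\]
It does not include the $\nu_i$. Its length is at most $40\lambda u+3uM\le4uM$. Pad it and cut it into $4u$ strings of $M$ bits, and encode each with $\Out$. Concatenating the $i$th symbols of these codewords gives $c_i\in\zo^a$, which we view as an element of $\FF_{2^a}$. The message $x$ is encoded in three steps.
\begin{enumerate}
\item Compute $G_\sigma(x)\in\FF_2^N$.
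\item For each $i$, add the mask $\Inn(0,0,0,\mu_i)$ to every block of segment $i$.
\item For each $i$, overwrite block $j_i$ of segment $i$ with $\Inn(c_i,\nu_i,\nu_i^3+c_i\nu_i,0)$. We call it the \emph{control block} of the segment.
\end{enumerate}
For fixed coins, the result is an affine function of $x$.

\medskip\noindent\textbf{Decoding.} Let $R$ be the set of received positions, with $|R|\ge r$. A block is \emph{readable} if at least $\rho B/2$ of its positions are in $R$. Call $c\in\FF_{2^a}$ a \emph{candidate} for segment $i$ if, for some $\nu$, some readable block of that segment agrees with $\Inn(c,\nu,\nu^3+c\nu,0)$ on all its received positions.

If segment $i$ has exactly one candidate, the decoder takes it as the $i$th symbol. Otherwise it declares that symbol erased. It decodes the $4u$ copies of $\Out$ to obtain $\omega$. It then discards the control blocks, removes the masks, and solves the remaining linear equations for $x$. If any step fails, it outputs $0$.

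\begin{claim}\label{cl:kernel}
If $T\subseteq[B]$ and $|T|\ge\rho B/2$, then the kernel of $v\mapsto\Inn(v)_T$ has at most $4/\rho$ elements.
\end{claim}

To prove the claim, let $\kappa$ be the size of the kernel, and consider the average weight of $\Inn(v)$ over it. Each coordinate is either always zero or balanced, so the average is at most $(B-|T|)/2\le(1/2-\rho/4)B$. By Lemma~\ref{lem:inner}, it is at least
\[
(1-1/\kappa)(1/2-\rho/8)B\ge\big(1/2-\rho/8-1/(2\kappa)\big)B.
\]
Comparing the two bounds gives $\kappa\le4/\rho$.

By the claim, all candidates can be listed by linear algebra in time $\mathrm{poly}(N)$. So the code is explicit.

\medskip\noindent\textbf{Recovering the control string.} Fix $x$, $R$ and $\sigma$. We define three events for each segment $i$.

Let $\mathcal V_i$ be the event that its control block is readable. The blocks contain at least $3\rho N/4$ elements of $R$, and the unreadable blocks contain at most $\rho N/2$ of them. So at least $\rho N/(4B)\ge\rho MP/4$ blocks are readable. The events $\mathcal V_i$ are independent, and the expected number that occur is at least $\rho M/4$.

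Let $\mathcal F_i$ be the event that, after step~2 of the encoding, some readable block of segment $i$ agrees on its received positions with $\Inn(v,0)$ for some $v\in(\FF_{2^a})^3$. Consider a readable block with received positions $T$, and with content $y$ after step~1. Such an agreement means $\Inn(v,\mu_i)_T=y_T$. By Claim~\ref{cl:kernel}, this is possible for at most $4/\rho$ values of $\mu_i$. So by \eqref{eq:small},
\[
\Pr[\mathcal F_i]\le P\cdot(4/\rho)\cdot2^{-2u}\le\rho/64.
\]
The event $\mathcal F_i$ depends only on $\mu_i$, so these events are independent.

Let $\mathcal H_i$ be the event that the control block is readable and yields a candidate $c\ne c_i$. Condition on $\omega$, which fixes $c_i$ and the received positions $T$ of the control block. If $\mathcal H_i$ occurs, the difference of the two inputs to $\Inn$ is an element $(e_1,e_2,e_3,0)$ of the kernel in Claim~\ref{cl:kernel}, with $e_1\ne0$. Moreover,
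\begin{align*}
e_3&=(\nu_i+e_2)^3+(c_i+e_1)(\nu_i+e_2)+\nu_i^3+c_i\nu_i\\
&=e_2\nu_i^2+(e_2^2+e_1)\nu_i+e_2^3+(c_i+e_1)e_2.
\end{align*}
Since $e_1\ne0$, the last expression is a nonconstant polynomial in $\nu_i$ of degree at most two. Each kernel element therefore accounts for at most two values of $\nu_i$, and
\[
\Pr[\mathcal H_i\mid\omega]\le(8/\rho)2^{-a}\le\rho/64.
\]
Given $\omega$, these events are independent.

Apply Hoeffding's inequality to each of the three families, with deviation $\rho M/64$. Except with probability $3e^{-2(\rho/64)^2M}\le3e^{-2\lambda}$, at least $15\rho M/64$ of the $\mathcal V_i$ occur, at most $2\rho M/64$ of the $\mathcal F_i$ occur, and at most $2\rho M/64$ of the $\mathcal H_i$ occur.

If $\mathcal F_i$ does not occur, only the control block can yield a candidate for segment $i$. If that block is readable, $c_i$ is among its candidates. So the $i$th symbol can be incorrect only when $\mathcal F_i$ occurs. It is correct whenever $\mathcal V_i$ occurs and $\mathcal F_i,\mathcal H_i$ do not. The correct symbols thus outnumber the incorrect ones by at least
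\[
(15-2-2-2)\rho M/64\ge\eta M.
\]
The margin is at least as large in each of the $4u$ copies of $\Out$. By Lemma~\ref{lem:outer}, the decoder recovers $\omega$.

\medskip\noindent\textbf{Recovering the message.} Let $R'$ be $R$ with the control blocks removed. Then $|R'|\ge r-MB$. The set $R'$ depends only on $R$ and the $j_i$, so it is independent of $\sigma$. The vectors that vanish on $R'$ form a subspace of dimension at most $k$. Extend it to a subspace $W$ of dimension $k$. By Theorem~\ref{thm:comp}, $K_\sigma\cap W=\{0\}$ except with probability $L2^{-3\lambda}$. In that case $G_\sigma(x)_{R'}$ determines $x$.

By a union bound, decoding fails with probability at most $3e^{-2\lambda}+L2^{-3\lambda}\le4\cdot2^{-2\lambda}\le2^{-\lambda-1}$.
\end{proof}

\section{Secret sharing against adaptive adversaries}\label{sec:sss}

We now define the object that takes the place of the invertible affine extractor in \cite{LCGSW}.

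\begin{definition}\label{def:hide}
A \emph{$(t,\eps,\delta)$-hiding encoding} consists of a randomized map $\Hide\colon\zo^\ell\to\FF_2^n$ and a deterministic map $\Open$ such that, for every secret $s$:
\begin{enumerate}
\item $\Pr[\Open(\Hide(s))\ne s]\le\delta$;
\item every affine subspace $A\subseteq\FF_2^n$ of codimension at most $t$ satisfies
\[
\Pr[\Hide(s)\in A]\ge(1-\eps)\,|A|\,2^{-n}.
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:compose}
Let $(\Hide,\Open)$ be a $(t,\eps,\delta_1)$-hiding encoding of length $n$. Let $(\Enc,\Dec)$ be an $(r,\delta_2)$-decodable stochastic affine code from $\FF_2^n$ to $\FF_2^N$. With independent coins for the two encoders, define
\[
\Share(s)=\Enc(\Hide(s)),\qquad \Recst(v_R)=\Open(\Dec(v_R)).
\]
This is a binary $(\eps,\delta_1+\delta_2)$-SSS with thresholds $(t,r)$ and privacy against parity adversaries.
\end{theorem}

\begin{proof}
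Reconstruction follows from a union bound.

For privacy, fix the coins of the adversary and of $\Enc$. The view is then a function of $x=\Hide(s)$, and every parity of the shares is an affine function of $x$. For a possible view $\mathsf w$, let $A_{\mathsf w}$ be the set of all $x\in\FF_2^n$ that produce it. Each query is determined by the earlier answers, so $A_{\mathsf w}$ is the solution set of the at most $t$ affine equations recorded in $\mathsf w$.

These sets partition $\FF_2^n$. Hence $\mathcal D(\mathsf w)=|A_{\mathsf w}|2^{-n}$ is a probability distribution, and it does not depend on the secret. Under every secret, the view $\mathsf w$ has probability at least $(1-\eps)\mathcal D(\mathsf w)$. So the views for any two secrets are at distance at most $1-\sum_{\mathsf w}(1-\eps)\mathcal D(\mathsf w)=\eps$. Averaging over the fixed coins completes the proof.
\end{proof}

It remains to construct a hiding encoding of length close to $\ell+t$. The proof uses two claims, one for each condition of Definition~\ref{def:hide}.

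\begin{lemma}\label{lem:hide}
Let $\ell\ge1$ and $t\ge0$, and suppose $n:=\ell+t+125(L+2)\lambda\le N$. Then there is an explicit $(t,2^{-\lambda},2^{-\lambda-1})$-hiding encoding from $\zo^\ell$ to $\FF_2^n$.
\end{lemma}

\begin{proof}
\textbf{Construction.} Put
\[
J=L+2,\qquad p=3J,\qquad m=7J,\qquad n_0=\ell+t+hm,\qquad D=2N.
\]
Then $J\ge4$ and $n=n_0+Jb$, so we identify $\FF_2^n$ with $\FF_2^{n_0}\times\FF_q^J$.

Apply Theorem~\ref{thm:comp} in $\FF_2^{n_0}$ with $k=n_0-t$. It gives a subspace $U_\sigma$ of dimension at most $t+4b\le t+hm$. Enlarge it deterministically to dimension exactly $t+hm$, and keep the name $U_\sigma$. Let $E_\sigma\colon\FF_2^{n_0}\to\FF_2^\ell$ be a surjective linear map with kernel $U_\sigma$, also computed deterministically from $\sigma$.

Define the quadratic map $Q=(Q_1,\ldots,Q_J)\colon\FF_q^m\to\FF_q^J$ by
\[
Q_j(w_0,\ldots,w_{m-1})=\sum_{i=0}^{p-1}w_i\,w_{p+i+j-1}.
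\]
The largest index used is $2p+J-2<m$.

To encode $s$, choose $\sigma\in\FF_q^L$ uniformly, and then choose $y$ uniformly in the coset $E_\sigma^{-1}(s)$. Choose $z\in\FF_q$ uniformly and independently of $(\sigma,y)$. Output $\Hide(s)=(y,v)$, where
\begin{equation}\label{eq:tail}
v=Q(\Con_z^m(y))+\big(z^D,\ z^{D+1},\ \sigma_1,\ldots,\sigma_L\big).
\end{equation}

\medskip\noindent\textbf{Recovering the secret.} Given $(y,v)$, use an indeterminate $Z$ in place of $z$ in \eqref{eq:con}, and form
\[
F_1(Z)=Z^D+Q_1(\Con_Z^m(y)),\qquad F_2(Z)=Z^{D+1}+Q_2(\Con_Z^m(y)).
\]
Each $Q_j(\Con^m_Z(y))$ has degree at most $2(n_0-1)<D$. So for every $y$, the polynomials $F_1$ and $F_2$ are monic of degrees $D$ and $D+1$.

The algorithm $\Open$ computes $\gcd(F_1-v_1,\ F_2-v_2,\ Z^q-Z)$. This takes polynomial time, since $Z^q$ can be reduced modulo $F_1-v_1$ by $b$ squarings. The true point $z$ is a root of the gcd. If the gcd is linear, $\Open$ reads off $z$, obtains $\sigma$ from \eqref{eq:tail}, and outputs $E_\sigma(y)=s$. Otherwise it reports failure.

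\begin{claim}\label{cl:bezout}
Let $F_1,F_2\in\FF_q[Z]$ be monic of degrees $D$ and $D+1$. There are at most $D^2$ elements $z\in\FF_q$ for which some $z'\ne z$ satisfies $F_1(z')=F_1(z)$ and $F_2(z')=F_2(z)$.
\end{claim}

To prove the claim, let $G_i(Z,Z')=(F_i(Z)-F_i(Z'))/(Z-Z')$ and $H_e=(Z^e-Z'^e)/(Z-Z')$. The homogeneous parts of highest degree of $G_1$ and $G_2$ are $H_D$ and $H_{D+1}$. We have
\[
H_{D+1}=Z^D+Z'H_D=Z'^D+ZH_D.
\]
A common factor of $H_D$ and $H_{D+1}$ thus divides both $Z^D$ and $Z'^D$, and so is constant. The highest homogeneous part of a common factor of $G_1$ and $G_2$ divides $H_D$ and $H_{D+1}$. Hence $G_1$ and $G_2$ are coprime. Every pair $(z,z')$ as in the claim is a common zero of $G_1$ and $G_2$, and B\'ezout's theorem allows at most $(D-1)D$ of these. This proves the claim.

The polynomials $F_1,F_2$ depend only on $y$, and $z$ is independent of $y$. So $\Open$ fails with probability at most $4N^2/q\le2^{-\lambda-1}$.

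\medskip\noindent\textbf{The lower bound on affine subspaces.} We first show that $Q$ is nearly uniform on every large affine subspace.

\begin{claim}\label{cl:quad}
Let $S\subseteq\FF_q^m$ be an $\FF_2$-affine subspace with $|S|\ge q^{3m/4}$, and let $w$ be uniform on $S$. Then $\Pr[Q(w)=v]\ge(1-1/q)\,q^{-J}$ for every $v\in\FF_q^J$.
\end{claim}

To prove the claim, let $\chi(x)=(-1)^{\mathrm{Tr}(x)}$, where $\mathrm{Tr}$ is the trace from $\FF_q$ to $\FF_2$. Fix a nonzero $\beta\in\FF_q^J$ and any $\xi\in\FF_q^m$. The function $\beta\cdot Q(w)+\xi\cdot w$ is affine in $w_0,\ldots,w_{p-1}$. For $i<p$, the coefficient of $w_i$ is
\[
\xi_i+\sum_{j=1}^J\beta_jw_{p+i+j-1}.
\]
The linear parts of these $p$ coefficients are independent over $\FF_q$, because their last variables are distinct. So for uniform $w\in\FF_q^m$, the coefficients all vanish with probability $q^{-p}$. Averaging first over $w_0,\ldots,w_{p-1}$ gives
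\[
\big|\mathbb E_{w\in\FF_q^m}\,\chi(\beta\cdot Q(w)+\xi\cdot w)\big|\le q^{-p}.
\]
The function $(q^m/|S|)\mathbf 1_S$ is a sum, with signs, of $q^m/|S|\le q^{m/4}$ characters $w\mapsto\chi(\xi\cdot w)$. Therefore
\[
\big|\mathbb E_{w\in S}\,\chi(\beta\cdot Q(w))\big|\le q^{m/4-p}=q^{-5J/4}.
\]
Fourier inversion on $\FF_q^J$ gives $\Pr[Q(w)=v]\ge q^{-J}(1-q^{-J/4})$. Since $J\ge4$, the claim follows.

Now fix a secret $s$ and an affine subspace $A\subseteq\FF_2^{n_0}\times\FF_q^J$ of codimension at most $t$. For $v\in\FF_q^J$, let $A_v=\{y:(y,v)\in A\}$. All nonempty $A_v$ are cosets of one subspace $W\subseteq\FF_2^{n_0}$ of codimension at most $t$. Call $(\sigma,z)$ \emph{good} if
\[
U_\sigma+W=\FF_2^{n_0}\qquad\text{and}\qquad\dim\Con^m_z(U_\sigma\cap W)\ge hm.
\]
The first condition fails with probability at most $L2^{-3\lambda}$, by Theorem~\ref{thm:comp} applied to a subspace of $W$ of dimension $n_0-t$. For every $\sigma$ we have $\dim(U_\sigma\cap W)\ge(t+hm)-t=hm$. So the second condition fails with probability at most $2^{-3\lambda}$, by Lemma~\ref{lem:con} applied to a subspace of $U_\sigma\cap W$ of dimension $hm$.

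Fix a good pair $(\sigma,z)$ and a value $v$ with $A_v\ne\emptyset$. The vector $y$ is uniform on a coset of $U_\sigma$. By the first condition, this coset meets $A_v$ in a coset of $U_\sigma\cap W$, and
\[
\Pr[y\in A_v]=\frac{|U_\sigma\cap W|}{|U_\sigma|}=\frac{|W|}{|U_\sigma+W|}=|A_v|\,2^{-n_0}.
\]
Conditioned on $y\in A_v$, the vector $\Con^m_z(y)$ is uniform on an affine subspace. By the second condition, this subspace has size at least $2^{hm}=q^{3m/4}$. The second summand in \eqref{eq:tail} is fixed. So by Claim~\ref{cl:quad}, the right side of \eqref{eq:tail} equals $v$ with conditional probability at least $(1-1/q)q^{-J}$. Summing over $v$,
\[
\Pr[\Hide(s)\in A\mid\sigma,z]\ge(1-1/q)\sum_v|A_v|\,2^{-n_0}q^{-J}=(1-1/q)\,|A|\,2^{-n}.
\]
Finally, average over $(\sigma,z)$ and drop the pairs that are not good. This gives the second condition of Definition~\ref{def:hide} with error at most $(L+1)2^{-3\lambda}+1/q\le2^{-\lambda}$.
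\end{proof}

We can now instantiate Theorem~\ref{thm:compose}. Since $L+2\le4u$, the encoding of Lemma~\ref{lem:hide} has length $n\le\ell+t+500\lambda u$. The hypotheses of both Lemma~\ref{lem:hide} and Theorem~\ref{thm:erasure} therefore hold as soon as
\[
\ell\le r-t-\big(500+(2N/r)^{C_0}\big)\lambda u.
\]
The privacy error is $2^{-\lambda}$, and the two decoding errors add up to $2^{-\lambda}$. Using $u\le2\log(2N/\lambda)$ and $2N/r\ge2$, we obtain the first part of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:main}
There is an absolute constant $C$ such that, for all integers $N\ge16$, $0\le t<r\le N$, $\log N\le\lambda\le N$ and
\[
1\le\ell\le r-t-(2N/r)^C\lambda\log(2N/\lambda),
\]
there is an explicit binary $(2^{-\lambda},2^{-\lambda})$-SSS for $\ell$-bit secrets, with thresholds $(t,r)$ and privacy against parity adversaries.
\end{corollary}

Two choices of $\lambda$ give the consequences listed in the introduction.

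\begin{corollary}\label{cor:regimes}
Fix $0<\rho\le1$. For large $N$, there are explicit binary schemes, private against parity adversaries, with each of the following sets of parameters.
\begin{enumerate}
\item Any thresholds $t<r$ with $r\ge\rho N$, errors at most $N^{-\log\log N}$, and secret length $r-t-O_\rho(\log^2N\log\log N)$, provided this is positive.
\item Thresholds $(\lfloor\tau N\rfloor,\lceil\rho N\rceil)$, errors $2^{-\Omega(N)}$, and secret length at least $(\rho-\tau-\xi)N$, for any constants $0\le\tau<\rho$ and $0<\xi<\rho-\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, take $\lambda=\lceil\log N\log\log N\rceil$. For the second, take $\lambda=\lceil\kappa N\rceil$ for a small enough constant $\kappa>0$, and use that $\kappa\log(2/\kappa)\to0$ as $\kappa\to0$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:hide} also applies to exact threshold schemes with long shares and affine leakage, the setting of \cite{LCGSW2}. Suppose there are at most $2^d$ players with $d$-bit shares. Any $r_0$ of them must reconstruct, and the adversary adaptively obtains $r_0-1$ shares and $\beta$ further parities. Put $N=r_0d$ and $t=(r_0-1)d+\beta$. Assume $N\ge16$, $\log N\le\lambda\le N$ and $\ell:=d-\beta-125(L+2)\lambda\ge1$. Then $\Hide(s)$ has exactly $r_0d$ bits, and we encode it with a Reed--Solomon code of dimension $r_0$ over $\FF_{2^d}$. Reading a share amounts to $d$ parity queries, so the proof of Theorem~\ref{thm:compose} applies. This gives errors $2^{-\lambda}$ and share length $\ell+\beta+O(\lambda\log(2r_0d/\lambda))$ against adaptive adversaries. In \cite{LCGSW2}, share length $\ell+\beta+o(\ell)$ is obtained against non-adaptive ones.
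\end{remark}

\section{Conclusion}\label{sec:conclusion}

Let $r/N$ be bounded away from $0$ and $1$, and let both errors be $2^{-\lambda}$ with $\log N\le\lambda\le N$. We showed that a binary scheme for secrets of at least four bits must have loss $\Omega(\lambda)$, and that an explicit scheme achieves loss $O(\lambda\log(2N/\lambda))$. The lower bound uses only non-adaptive privacy, while the construction withstands adaptive parity queries.

Three questions remain. The first is whether the factor $\log(2N/\lambda)$ can be removed. It enters through the number of rounds in Theorem~\ref{thm:comp} and through the length of the control blocks. The second is whether polylogarithmic loss can be achieved in polynomial time when $r$ is polynomially smaller than $N$. The hiding encoding does not depend on $r$, so the obstacle in our construction is the erasure code alone. The third concerns a stronger model, in which the adversary chooses the reconstructing set after seeing $t$ shares. Our analysis does not cover this model, because it needs that set to be independent of the coins of the erasure code.

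\appendix

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

This is the expander construction of \cite{ABNNR}, with majority decoding as in \cite{GI05}.

\begin{proof}
There are absolute constants $A\in\mathbb N$ and $\zeta>0$ and, for every $M$, a code $\zo^M\to\zo^{AM}$ that can be encoded, and decoded from a $\zeta$ fraction of errors, in polynomial time. For example, pad the codes of \cite{Spi96}. Encode the message with this code, and cut the result into $M$ pieces of $A$ bits.

Take a regular undirected multigraph on $[M]$ whose normalized adjacency matrix $\mathcal A$ has all nontrivial eigenvalues at most $\eta\sqrt\zeta$ in absolute value. A power of an explicit constant-degree expander \cite[Chapter~21]{AB09} achieves this with a degree $d\le(1/\eta)^{O(1)}$ that does not depend on $M$. The $i$th symbol of $\Out$ lists the pieces indexed by the $d$ neighbours of $i$. Thus $a_0=Ad$.

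The decoder estimates each piece by a majority vote among its unerased copies, choosing arbitrarily if there is no majority. It then decodes the binary code.

Let $\phi(i)$ be $1$, $-1$ or $0$ according to whether symbol $i$ is correct, incorrect or erased. Its mean $\bar\phi$ is at least $\eta$, and
\[
\|\mathcal A\phi-\bar\phi\mathbf 1\|_2^2\le\eta^2\zeta\,\|\phi-\bar\phi\mathbf 1\|_2^2\le\eta^2\zeta M.
\]
So $(\mathcal A\phi)(j)\le0$ for at most $\zeta M$ indices $j$. For every other $j$, a strict majority of the unerased copies of piece $j$ are correct. At most a $\zeta$ fraction of the estimated bits are therefore wrong, and the binary decoder recovers the message.
\end{proof}

\end{document}
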